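# PAC Learning of Probabilistic Residual Automata without Singular Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Residual Finite Automata (PRFA) are generative models of words that can be learnt in polynomial time with a true probabilistic automaton as output. For $d$ states and $\ell_1$ error $\epsilon$ on words of length at most $t$, the guarantee of Glaude and Pietquin (2016) requires about $t^4d^4|\Sigma|/(\epsilon^2\sigma_d^{10})$ occurrences of each prefix in a given basis. The singular value $\sigma_d$ can be exponentially small, or zero. We give a polynomial-time algorithm that also returns a probabilistic automaton and requires only $\tilde O(t^3d|\Sigma|/\epsilon^2)$ occurrences. It needs no suffix basis, and no rank or separation assumption. The dependence on $d$, $|\Sigma|$ and $\epsilon$ is optimal up to logarithmic factors. We also show that polynomially many samples suffice to return an automaton with at most $d$ states.

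## 1. Introduction

We study the estimation of a distribution over words from independent samples, when the distribution is realized by a Probabilistic Finite Automaton (PFA). Even PFA with deterministic transitions can encode noisy parities (Kearns et al., 1994), so known efficient algorithms rely on further assumptions. These usually say that the states are easy to tell apart. Spectral methods need a large singular value in a matrix of moments (Hsu et al., 2012). State-merging methods for deterministic automata need the distributions of the states to differ noticeably on some word (Clark & Thollard, 2004; Palmer & Goldberg, 2007).

PRFA (Esposito et al., 2002) lie strictly between deterministic and general PFA. Each of their states generates the conditional distribution that follows some prefix. Glaude and Pietquin (2016) used this property to design CH-PRFA, an algorithm based on separable non-negative matrix factorization whose output is always a PFA. Their bound requires both frequent prefixes and a well-conditioned matrix of moments. We know of no later improvement of it.

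Conditioning assumptions have since been removed in a stronger model. Following Kakade et al. (2023), Liu and Moitra (2024) learn any low-rank distribution when the learner may request continuations of prefixes of its choice. They control the accumulation of errors with the Kullback–Leibler (KL) divergence, as we will. However, the prefixes they query can be exponentially unlikely to occur in a training set, and their output is a sampling procedure rather than a PFA.

We show that, for PRFA, frequent prefixes are enough. Our algorithm builds the conditional distributions one symbol at a time, fitting each as a mixture of shorter ones, and never has to identify the true states. The true transition weights do not amplify KL errors. The difficulty is to find weights that do almost as well, from a sample whose size is only polylogarithmic in the number of candidate prefixes.

Section 2 fixes notation and states the earlier bound. Section 3 gives the properties of PRFA that we use. Section 4 presents the algorithm and the main theorem. Section 5 reduces the size of the output and proves a lower bound.

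## 2. Background

### 2.1. Probabilistic Finite Automata

Let $\Sigma$ be a finite alphabet and $\varepsilon$ the empty word. A PFA draws an initial state. At each step it then either stops, or emits a symbol and moves to a state, with probabilities that depend on the current state. We require that it stop almost surely, so that it realizes a distribution $p$ on $\Sigma^\star$.

Write $\bar p(u)=p(u\Sigma^\star)$. When $\bar p(u)>0$, the *residual* of $u$ is the distribution $p_u(w)=p(uw)/\bar p(u)$. A PRFA is a PFA in which the distribution generated from each state is a residual of $p$.

For $w\sim\mu$, let $o\cdot\mu$ be the law of $ow$, and let $\mu^{[h]}$ be the law of $w$ cut after $h$ symbols. Thus $\mu^{[0]}$ is the point mass $\mathbf 1_\varepsilon$, and $\mu^{[t+1]}$ agrees with $\mu$ on $\Sigma^{\le t}$. Truncation does not increase $\ell_1$ distances or KL divergences.

The learner receives a finite prefix set $\mathcal P\ni\varepsilon$ and a training set $\mathcal D$ of independent words drawn from $p$. Let $n$ be the minimum, over $u\in\mathcal P$, of the number of words of $\mathcal D$ that begin with $u$. We assume $\bar p(u)>0$ on $\mathcal P$, since otherwise $n=0$.

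Throughout, $t\ge1$ is an integer and $\epsilon,\delta\in(0,1)$. The notation $\tilde O$ hides powers of $\log(2t|\mathcal P||\Sigma|/(\epsilon\delta))$. The letters $C$ and $K$, with or without subscripts, denote absolute constants in our results.

### 2.2. The CH-PRFA Bound

A basis $(\mathcal P,\mathcal S)$ of prefixes and suffixes is *complete* if the block $\mathcal P\times\mathcal S$ of the Hankel matrix $(p(uv))_{u,v}$ has the rank of the whole matrix. It is *residual* if every residual agrees on $\mathcal S$ with a non-negative combination of the $p_u$, $u\in\mathcal P$.

**Theorem 1** (Glaude & Pietquin, 2016, Theorem 4). *Suppose that $p$ has a minimal PRFA with $d$ states and that the basis is complete and residual. Let $\sigma_d$ be the $d$-th singular value of the matrix whose rows are the $d$ state distributions restricted to $\mathcal S$. With probability $1-\delta$, if*
$$n\ge K\frac{t^4d^4|\Sigma|}{\epsilon^2\sigma_d^{10}}\log\frac{|\mathcal P|}{\delta},$$
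*then CH-PRFA returns a PFA whose distribution $\hat p$ satisfies*
$$\sum_{w\in\Sigma^{\le t}}|\hat p(w)-p(w)|\le\epsilon.\tag{1}$$

## 3. Probabilistic Residual Finite Automata

Our only assumption concerns the prefixes.

**Definition** (Anchored prefix set). *The set $\mathcal P$ is $d$-anchored if it contains a set $\mathcal R$ of at most $d$ words, called anchors, such that every residual of $p$ lies in $\operatorname{conv}\{p_r:r\in\mathcal R\}$.*

The learner knows $d$, which we may take to be at most $|\mathcal P|$, but not $\mathcal R$. The residuals of the anchors may be linearly dependent.

**Proposition 2.** *Under the hypotheses of Theorem 1, $\mathcal P$ is $d$-anchored.*

*Proof.* Conditioning on the state reached after $u$ expresses $p_u$ as a mixture of the $d$ state distributions, which are themselves residuals. The convex hull of all residuals is therefore a polytope with at most $d$ vertices.

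By completeness, restriction to $\mathcal S$ is injective on the span of the residuals. Since the basis is residual, every residual is then equal on all of $\Sigma^\star$ to a non-negative combination of the $p_u$, $u\in\mathcal P$. Comparing total masses shows that the combination is convex. Each vertex is thus some $p_u$ with $u\in\mathcal P$. □

From now on $\mathcal P$ is $d$-anchored, and we put
$$T=t+1,\qquad M=|\mathcal P||\Sigma|+1,\qquad k=d|\Sigma|+1.$$
A *move* is either $\bot$ (stop) or a pair $(o,v)\in\Sigma\times\mathcal P$ (emit $o$ and go to $v$). Let $\Delta_M$ be the simplex of distributions over the $M$ moves. For $a\in\Delta_M$ and a family of distributions $\mu=(\mu_v)_{v\in\mathcal P}$, define
$$\Gamma_a\mu=a_\bot\mathbf 1_\varepsilon+\sum_{o,v}a_{o,v}\;o\cdot\mu_v .$$

**Proposition 3.** *For each $u\in\mathcal P$ there is $a^u\in\Delta_M$, supported on $\{\bot\}\cup(\Sigma\times\mathcal R)$, such that $p_u^{[h]}=\Gamma_{a^u}(p_v^{[h-1]})_{v\in\mathcal P}$ for all $h\ge1$. Moreover, for every family $\mu$,*
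$$\mathrm{KL}\big(p_u^{[h]}\,\|\,\Gamma_{a^u}\mu\big)\le\sum_{o,r}a^u_{o,r}\,\mathrm{KL}\big(p_r^{[h-1]}\,\|\,\mu_r\big).\tag{2}$$

*Proof.* We have $p_u=p_u(\varepsilon)\mathbf 1_\varepsilon+\sum_o p_u(o\Sigma^\star)\,o\cdot p_{uo}$, where terms of weight zero are omitted. Write each $p_{uo}$ as a mixture of the $p_r$ and truncate. Inequality (2) follows from the joint convexity of the divergence. □

## 4. Learning PRFA

Proposition 3 suggests fitting $p_u^{[h]}$ as a mixture built from estimates of the $p_v^{[h-1]}$. As this is done $T$ times, each fit may multiply the inherited error only by $1+O(1/T)$.

Dalalyan and Sebbar (2017) prove sparse oracle inequalities with leading constant one, but they assume bounded density ratios and a compatibility condition on a Gram matrix. Compton et al. (2026) allow arbitrary densities, for a target that is exactly a mixture of them. Neither setting covers ours, so we use the procedure below. We write $q_a=\sum_ja_jq_j$.

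---

**Algorithm 1: FIT**

**Input:** distributions $q_1,\dots,q_M$, positive integers $k,L,m$, and $12L^2$ independent samples of size $m$ from a target $f$.

1. Set $\alpha=1/(12L)$ and $Z=\lceil12e^{4L}\rceil$. Let $a\in\Delta_M$ be uniform, and let
$$\Theta=\Big\{(b,\rho):b\in\Delta_M,\ \rho\in[0,1]^M,\ \textstyle\sum_j\rho_j\le k\Big\}.$$
2. For each sample in turn:
   - For $\theta=(b,\rho)\in\Theta$, define
   $$G_\theta(w)=\sum_j\min\Big(\alpha b_j\frac{q_j(w)}{q_a(w)},\ \rho_j\Big),\qquad\phi_\theta(w)=e^{-2(G_\theta(w)-\alpha)}.$$
   - Find $\hat\theta=(\hat b,\hat\rho)\in\Theta$, with coordinates that are multiples of $1/Z$, whose sample mean of $\phi_\theta$ is within $1/m$ of the minimum over $\Theta$.
   - Set $a\leftarrow(1-\alpha)a+\alpha\hat b$.

**Output:** $a$.

---

The caps $\rho_j$ prevent many components from each fitting a few sample points. They resemble the selection variables of Bittorf et al. (2012), and the damped update follows greedy mixture estimation (Li & Barron, 1999). Since $G_\theta$ is concave in $\theta$, each minimization is a convex problem.

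**Proposition 4.** *Let $f$, $f_1,\dots,f_M$ and $q_1,\dots,q_M$ be distributions on a finite set. Suppose that:*

- *$f$ and all the $f_j$ lie in $\operatorname{conv}\{f_r:r\in I\}$, for an index set $I$ with $|I|\le k\le M$;*
- *$\mathrm{KL}(f_j\|q_j)\le D<\infty$ for all $j$;*
- *$Mm^2\le e^L$.*

*For any $T\ge1$, with probability at least $1-12L^2e^{-L}$, the output of FIT satisfies*
$$\mathrm{KL}(f\|q_a)\le\Big(1+\frac1T\Big)D+C_0\frac{L^4Tk}{m}.$$
*Given the values of the $q_j$ on the samples, FIT runs in time polynomial in $M$, $m$ and $L$.*

The proof is in the supplementary material, which follows Section 7.

To obtain independent samples, send each word of $\mathcal D$ to one of $B$ blocks uniformly at random. In each block and for each $u\in\mathcal P$, keep the continuations of the first $m$ words that begin with $u$. Whenever
$$n\ge8B\big(m+\log(2B|\mathcal P|/\delta)\big),\tag{3}$$
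the Chernoff bound shows that some block runs short with probability at most $\delta/2$.

For the analysis, extend every block by infinitely many independent draws from $p$. The extended blocks are independent, and each supplies $m$ independent draws from each $p_u$. These coincide with the actual samples unless a block runs short. Samples for different prefixes in one block may be dependent, which is harmless because we only take union bounds over prefixes.

---

**Algorithm 2: KL-PRFA**

**Input:** $\mathcal P$, $d$, $t$, $\mathcal D$, and integers $L,m$.

1. Split $\mathcal D$ into $B=12L^2T$ blocks. Set $q_{u,0}=\mathbf 1_\varepsilon$ for all $u\in\mathcal P$.
2. For $h=1,\dots,T$, take $12L^2$ unused blocks. For each $u\in\mathcal P$:
   - Run FIT on the continuations of $u$ cut after $h$ symbols, with components $\mathbf 1_\varepsilon$ and $o\cdot q_{v,h-1}$ for $(o,v)\in\Sigma\times\mathcal P$.
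   - Call the result $a^{u,h}$, and set $q_{u,h}=\Gamma_{a^{u,h}}(q_{v,h-1})_v$.

**Output:** the PFA with states $(u,h)$, $0\le h\le T$, and initial state $(\varepsilon,T)$. State $(u,0)$ stops. For $h\ge1$, state $(u,h)$ stops with probability $a^{u,h}_\bot$, and emits $o$ and goes to $(v,h-1)$ with probability $a^{u,h}_{o,v}$.

---

**Theorem 5.** *Let $\mathcal P$ be $d$-anchored. With $L$ and $m$ chosen as in the proof, the following holds with probability at least $1-\delta$. If*
$$n\ge K\,\frac{t^3d\,|\Sigma|}{\epsilon^2}\,\log^6\frac{2t|\mathcal P||\Sigma|}{\epsilon\delta},$$
*then KL-PRFA returns in polynomial time a PFA realizing a distribution $\hat p$ with*
$$\sum_{w\in\Sigma^{\le t}}|\hat p(w)-p(w)|\le\epsilon.$$
*In fact, $\mathrm{KL}(p_u^{[T]}\|q_{u,T})\le\epsilon^2/2$ for every $u\in\mathcal P$.*

*Proof.* Take
$$L=\Big\lceil C\log\frac{2t|\mathcal P||\Sigma|}{\epsilon\delta}\Big\rceil,\qquad m=\Big\lceil\frac{2eC_0L^4T^2k}{\epsilon^2}\Big\rceil .$$
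For $C$ large enough, $Mm^2\le e^L$ and $12L^2T|\mathcal P|e^{-L}\le\delta/2$. For $K$ large enough, the hypothesis on $n$ implies (3).

Let $D_h=\max_u\mathrm{KL}(p_u^{[h]}\|q_{u,h})$, so that $D_0=0$. Each $D_h$ is finite because FIT returns positive weights. Condition on the blocks used before stage $h$, and set
$$f=p_u^{[h]},\qquad f_\bot=\mathbf 1_\varepsilon,\qquad f_{o,v}=o\cdot p_v^{[h-1]},\qquad I=\{\bot\}\cup(\Sigma\times\mathcal R).$$
By Proposition 3 and the definition of anchors, Proposition 4 applies with $D=D_{h-1}$. A union bound over $u$ and $h$ gives, with probability at least $1-\delta/2$,
$$D_h\le(1+1/T)D_{h-1}+C_0L^4Tk/m\qquad(1\le h\le T).$$
Hence $D_T\le eC_0L^4T^2k/m\le\epsilon^2/2$. The output realizes $\hat p=q_{\varepsilon,T}$, so Pinsker's inequality gives $\|\hat p-p^{[T]}\|_1\le\epsilon$, which implies (1).

The values $q_{v,h}(w)$ needed by FIT are computed by dynamic programming in the part of the automaton already built. The running time is therefore polynomial. □

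We now compare the two bounds. By Proposition 2, Theorem 5 applies whenever Theorem 1 does. Up to logarithmic factors, it divides the required number of occurrences by $td^3\sigma_d^{-10}$, where $\sigma_d\le1$. It also covers the case $\sigma_d=0$, in which Theorem 1 gives nothing.

The gain can be exponential. Draw $i$ uniformly from $\{1,\dots,\ell\}$ and output $0^{i-1}1y$, where $y$ is a uniform binary word of length $i+1$ and even weight. The prefixes $0^{i-1}$, $0^{i-1}1$, $0^{i-1}10$, $0^{i-1}11$ and $100$ yield all the residuals, and each has probability at least $1/(2\ell)$. The residual of $0^{\ell-1}1$ is the only one supported on words of length $\ell+1$, so it is a vertex of their convex hull. Its Euclidean norm is $2^{-\ell/2}$, so $\sigma_d\le2^{-\ell/2}$ for every choice of suffixes. With $t=2\ell+1$, Theorem 1 requires $n=\Omega(2^{5\ell})$, while Theorem 5 requires $n=\tilde O(\ell^4/\epsilon^2)$.

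## 5. Smaller Automata and a Lower Bound

KL-PRFA returns $(t+2)|\mathcal P|$ states, whereas CH-PRFA returns $d$. This section gives two ways to obtain fewer states, still with no singular value.

Both use a standard Monte Carlo fact, which requires no training data. Suppose that $\mu_1,\dots,\mu_r$ can be sampled and evaluated, and let $\mu$ be their average. Then
$$\Big\|\sum_ic_i\mu_i\Big\|_1=\mathbb E_\mu\Big|\sum_ic_i\mu_i/\mu\Big|.$$
On $c\in[-1,1]^r$, the integrand is at most $r$ and is $r$-Lipschitz for the sup norm. By Hoeffding's inequality on a grid, $\mathrm{poly}(r,1/\eta,\log(1/\delta))$ draws estimate all these norms within $\eta$, with probability $1-\delta$. Nearest mixtures in $\ell_1$ can then be approximated by linear programming.

### 5.1. One State per Prefix

**Theorem 6.** *Let $\mathcal P$ be $d$-anchored for some $d$. There are a polynomial-time algorithm and a threshold $n_0=\tilde O(t|\mathcal P||\Sigma|/\epsilon^2)$ such that, with probability at least $1-\delta$, if $n\ge n_0$ then the algorithm returns a PFA with $|\mathcal P|$ states satisfying (1).*

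We run an online learner at each state, as Even-Dar et al. (2009) do for Markov decision processes. We use the following result of Jézéquel et al. (2022, Theorem 1.1). There is a polynomial-time algorithm that chooses $a_i\in\Delta_M$ before seeing a nonzero vector $x_i\in\mathbb R_+^M$, and that guarantees, for every sequence and every $a\in\Delta_M$,
$$\sum_{i=1}^B\log\frac{\langle a,x_i\rangle}{\langle a_i,x_i\rangle}\le \mathrm{Reg}:=CM\log(B+M).\tag{4}$$
For $B\ge2$, mixing each $a_i$ with weight $1/B$ of the uniform distribution adds at most $2$ to the left side. We may thus assume that all coordinates of $a_i$ are at least $1/(MB)$.

*Proof.* Run one copy of this algorithm for each $u\in\mathcal P$. In round $i$, their choices define a PFA on $\mathcal P$ with initial state $\varepsilon$. Let $q_{i,u}$ be the distribution it generates from $u$, and put
$$D_u^{i,h}=\mathrm{KL}\big(p_u^{[h]}\|q_{i,u}^{[h]}\big)\le h\log(MB).$$

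Let $\gamma=1-1/T$, and draw $h\ge0$ with probability $(1-\gamma)\gamma^h$. Take $w\sim p_u^{[h]}$ from block $i$. Give copy $u$ the vector with entries $\mathbf 1_\varepsilon(w)$ and $(o\cdot q_{i,v}^{[h-1]})(w)$, or the all-ones vector if $h=0$.

Apply (4) with $a=a^u$. Given the past and $h\ge1$, inequality (2) shows that the $i$-th term has expectation at least $D_u^{i,h}-\sum_{o,r}a^u_{o,r}D_r^{i,h-1}$. The finite quantities
$$X_u=\mathbb E\sum_{i=1}^B\sum_{h\ge0}(1-\gamma)\gamma^hD_u^{i,h}$$
therefore satisfy $X_u\le\gamma\max_rX_r+\mathrm{Reg}$. Hence $X_u\le T\,\mathrm{Reg}$ for all $u$.

Now $D_u^{i,h}$ is nondecreasing in $h$, and $\gamma^T\ge1/4$. A uniformly random round $i$ thus has $\mathbb E D_\varepsilon^{i,T}\le4T\,\mathrm{Reg}/B$. Choose $B=\tilde O(TM/\epsilon^2)$ to make this at most $\epsilon^2/128$. By the inequalities of Markov and Pinsker, $\|q_{i,\varepsilon}^{[T]}-p^{[T]}\|_1\le\epsilon/4$ with probability at least $3/4$. Call such a candidate good.

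Repeat $O(\log(2/\delta))$ times, so that more than half of the candidates are good with probability at least $1-\delta/4$. Estimate the pairwise distances of their $T$-truncations within $\epsilon/8$, with failure probability $\delta/4$. Return a candidate whose estimated distance to more than half of the candidates is at most $5\epsilon/8$. Every good candidate qualifies, and any qualifying candidate is within $3\epsilon/4$ of a good one. Condition (3), with $m=1$, supplies all the blocks. □

### 5.2. At Most $d$ States

**Theorem 7.** *Let $\mathcal P$ be $d$-anchored. There are a polynomial-time algorithm and a threshold $n_0=\tilde O(t^9d|\Sigma|/\epsilon^6)$ such that, with probability at least $1-\delta$, if $n\ge n_0$ then the algorithm returns a PFA with at most $d$ states satisfying (1).*

We compress the output of KL-PRFA by farthest-point selection (Blum et al., 2016), with a strongly convex term added to the distance.

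*Proof.* Set
$$\tau=\frac{\epsilon}{7(T+1)},\qquad\kappa=\log(|\mathcal P|+1),\qquad\eta=\frac{\tau^3}{160\kappa}.$$
Theorem 5, with failure probability $\delta/2$, gives distributions $q_u$ with $\|q_u-p_u^{[T]}\|_1\le\eta$ for all $u\in\mathcal P$. We allow the remaining $\delta/2$ for the Monte Carlo estimates.

Let $\mu$ be the average of the $q_u$. On their convex hull define $\Phi(x)=\mathrm{KL}(\frac{x+\mu}2\|\mu)$. The ratio $(x+\mu)/(2\mu)$ lies in $[\frac12,\frac{|\mathcal P|+1}2]$. So $\Phi$ takes values in $[0,\kappa]$, is $\kappa$-Lipschitz in $\ell_1$, and can be estimated by sampling from $\mu$. For a mixture $x=\sum_r\lambda_rq_r$, Pinsker's inequality gives
$$\sum_r\lambda_r\Phi(q_r)-\Phi(x)=\sum_r\lambda_r\mathrm{KL}\Big(\frac{q_r+\mu}2\Big\|\frac{x+\mu}2\Big)\ge\frac18\sum_r\lambda_r\|q_r-x\|_1^2.\tag{5}$$

For $S\subseteq\mathcal P$, let $d_S(x)$ be the $\ell_1$ distance from $x$ to $\operatorname{conv}\{q_v:v\in S\}$, with $d_\emptyset=2$. The function $\Psi_S=d_S+\tau\Phi/\kappa$ is $2$-Lipschitz. Start with $S=\emptyset$ and repeat the following step. Estimate all $d_S(q_v)$ and $\Psi_S(q_v)$ within $\eta/2$, and choose $u$ with the largest estimate of $\Psi_S$. Stop if the estimate of $d_S(q_u)$ is at most $3\tau$, and otherwise add $u$ to $S$.

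For the chosen $u$, write $p_u=\sum_{r\in\mathcal R}\lambda_rp_r$ and let $x=\sum_r\lambda_rq_r$. Then $\|x-q_u\|_1\le2\eta$. By (5) and the convexity of $d_S$,
$$\frac{\tau}{8\kappa}\sum_r\lambda_r\|q_r-x\|_1^2\le\sum_r\lambda_r\Psi_S(q_r)-\Psi_S(x)\le5\eta.$$
Some anchor $r$ therefore has $\|q_r-q_u\|_1\le\tau/2+2\eta\le\tau$. The added distributions are pairwise more than $2\tau$ apart, so they correspond to distinct anchors, and $|S|\le d$. At termination, every $v\in\mathcal P$ satisfies
$$d_S(q_v)\le\Psi_S(q_u)+\eta\le4\tau+2\eta,$$
so $d_S(p_v^{[T]})\le5\tau$.

By Proposition 3, each $u\in S$ now has a distribution $a$ on $\{\bot\}\cup(\Sigma\times S)$ with
$$\|q_u-\Gamma_a(q_v^{[T-1]})_v\|_1\le5\tau+\eta.$$
Compute one with error at most $6\tau$. Mix it with weight $\tau/2$ of the stopping move, which ensures termination and leaves the error at most $7\tau$.

These weights define the transitions of a PFA on $S$. Let $\hat p_u$ be the distribution it generates from $u$. Truncation and induction on $h$ give $\|q_u^{[h]}-\hat p_u^{[h]}\|_1\le7h\tau$ for $h\le T$. As initial weights, use a mixture of the $q_v$, $v\in S$, within $6\tau$ of $q_\varepsilon$. Then $\|\hat p^{[T]}-p^{[T]}\|_1\le7T\tau+6\tau+\eta\le\epsilon$. □

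### 5.3. Lower Bound

**Theorem 8.** *There are constants $c,\epsilon_0>0$ with the following property. Let $d\ge8$, $|\Sigma|\ge2$, $t\ge2\log_2d$ and $\epsilon\le\epsilon_0$. There are a set $\mathcal P$ of at most $d$ prefixes and a size of training set such that every learner fails on some PRFA with at most $d$ states for which $\mathcal P$ is $d$-anchored. Precisely, with probability at least $1/8$, we have $n\ge cd|\Sigma|/\epsilon^2$ and yet (1) is false.*

*Proof.* We use Assouad's method. Assume $0,1\in\Sigma$. Let $\ell$ be the largest integer with $2^{\ell+2}\le d$, and let $\gamma=32\epsilon\le1/2$. A *cell* is a word $xoy$ with $x\in\{0,1\}^\ell$, $o\in\Sigma\setminus\{0\}$ and $y\in\{0,1\}^{\ell-1}$. There are $W\ge d^2|\Sigma|/256$ cells. Given a sign $s_z$ for each cell $z$, set
$$p(x0x)=2^{-\ell-1},\qquad p(z0)=\frac{1+\gamma s_z}{4W},\qquad p(z1)=\frac{1-\gamma s_z}{4W}.$$
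All these words have length $2\ell+1\le t$.

For each binary word $v$ of length at most $\ell$, put in $\mathcal P$ both $v$ and $x'v0x'$, where $x'=0^{\ell-|v|}$. The residual of $x'v0x'$ is the point mass at $v$. The residual of any prefix longer than $\ell$ is a mixture of these point masses. Thus $\mathcal P$ is $d$-anchored with $\mathcal R=\mathcal P$, and the weights of Proposition 3 define a PRFA for $p$ on the states $\mathcal P$.

Take $N=\lfloor W/(4\gamma^2)\rfloor$ training words. Two targets that differ in one sign have divergence
$$\frac{\gamma}{2W}\log\frac{1+\gamma}{1-\gamma}\le\frac{2\gamma^2}W,$$
so the laws of their training sets are within $1/2$ in total variation.

Draw the signs uniformly, and guess $s_z$ from the sign of $\hat p(z0)-\hat p(z1)$. Each guess is wrong with probability at least $1/4$. Hence, for some choice of signs, at least $W/8$ guesses are wrong with probability at least $1/7$. Each wrong guess contributes at least $\gamma/(2W)$ to the error, which is then at least $2\epsilon$.

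Finally, each prefix in $\mathcal P$ has probability at least $2/d$. So $n\ge N/d\ge cd|\Sigma|/\epsilon^2$, except with probability $de^{-N/(4d)}$. This is below $1/100$ when $\epsilon_0$ is small enough, and $1/7-1/100>1/8$. □

## 6. Discussion

The prefix set need not be supplied. Suppose that each of the $d$ states has an anchor of length at most $t$ and probability at least $\pi$. With probability $1-\delta$, all these anchors occur among the prefixes, of length at most $t$, of $O(\pi^{-1}\log(2d/\delta))$ sampled words. On a second sample of $\tilde O(1/\pi)$ words, keep the candidates with frequency at least $\pi/2$. By the Chernoff bound, this retains the anchors and discards all candidates of probability below $\pi/4$. Theorem 5 then learns $p$ from $\tilde O(t^3d|\Sigma|/(\pi\epsilon^2))$ words in total, where $\tilde O$ also hides powers of $\log(1/\pi)$.

Our bounds have limits. The logarithmic factor in Theorem 5 is larger than the one in Theorem 1. Theorem 8 does not settle the dependence on $t$, although Theorem 6 leaves a gap of only $\tilde O(t)$ when $|\mathcal P|=O(d)$. If the output must have at most $d$ states and $\sigma_d$ is large, Theorem 1 can still be better than Theorem 7. As with CH-PRFA, our outputs are PFA but need not be PRFA.

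## 7. Conclusions

PRFA with frequent anchors can be learnt from independent samples in polynomial time, with a PFA as output, however close or linearly dependent their states are. It suffices that each prefix occur $\tilde O(t^3d|\Sigma|/\epsilon^2)$ times, which is optimal in $d$, $|\Sigma|$ and $\epsilon$ up to logarithmic factors. It remains to determine the best dependence on $t$ that a polynomial-time algorithm can achieve.

## Supplementary Material: Proof of Proposition 4

We replace the loss $\phi_\theta$ by an unbiased random approximation that has a short description. This is a form of Maurey's empirical method (Pisier, 1981). We use the Poisson estimator of an exponential (see Beskos et al., 2006), with intensities in the spirit of sensitivity sampling (Langberg & Schulman, 2010). The use of convexity to bound a variance by an excess loss follows Lee et al. (1998).

For non-negative measures, let $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. This metric does not increase under marginalization, and $H^2(\mu,\nu)\le\|\mu-\nu\|_1$. For a measure $\mu$ of total mass $|\mu|$, the inequality $\log x\le2(\sqrt x-1)$ gives
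$$\sum_wf(w)\log\frac{f(w)}{\mu(w)}\ge H^2(f,\mu)+1-|\mu|.\tag{6}$$

We work on the union of the supports of the $q_j$, which contains the supports of all the $f_j$. Let $\mathcal E(a)=\mathrm{KL}(f\|q_a)$, and write $f=\sum_{r\in I}a_r^\star f_r$. Joint convexity gives $\mathcal E(a^\star)\le D$.

Throughout the algorithm, $a_j\ge(1-\alpha)^{12L^2}/M\ge e^{-3L}$, so $q_j/q_a\le e^{3L}$. Consequently $\theta\mapsto\phi_\theta(w)$ is $3e^{3L}$-Lipschitz in $\ell_1$. Rounding to the grid within $\Theta$ moves a point by at most $2M/Z$, and so costs at most $1/(2m)$. The ellipsoid method followed by rounding therefore finds $\hat\theta$ in the stated time.

In Steps 1 to 4 we fix one iteration and condition on its initial weights $a$. We write $\mathbb E_f$ for expectation over $w\sim f$, and $\hat{\mathbb E}$ for the mean over the fresh sample.

**Step 1: the loss controls the divergence.** Let $\psi(y)=(1-e^{-2y})/2$. We need two inequalities:
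$$\psi(y)\le\log(1+y)\quad\text{for }y\ge-\tfrac12,\tag{7}$$
$$\psi\big(\min(\alpha z,1)-\alpha\big)\ge\alpha\log z\quad\text{for }0<z\le e^{3L}.\tag{8}$$
In (7), the right side minus the left side vanishes at $0$. Its derivative has the sign of $e^{2y}-1-y$, which on this range is the sign of $y$.

In (8), if $\alpha z\ge1/2$, then the left side is at least $\psi(5/12)>1/4\ge\alpha\log z$. For $\alpha z\le1/2$, the left side minus the right side vanishes at $z=1$. Its derivative has the sign of $\log z-2\alpha(z-1)$, which increases on this range and vanishes at $1$.

For $\theta=(b,\rho)$, define
$$U(\theta)=\mathcal E(a)-\mathbb E_f\psi(G_\theta-\alpha)=\mathcal E(a)-\tfrac12+\tfrac12\mathbb E_f\phi_\theta,\qquad\tilde q=(1-\alpha+G_\theta)q_a .$$
The updated weights $a'=(1-\alpha)a+\alpha b$ satisfy $\tilde q\le q_{a'}$, so $|\tilde q|\le1$. By (7), $\mathbb E_f\log(f/\tilde q)\le U(\theta)$. Together with (6), this yields
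$$\mathcal E(a')\le U(\theta),\qquad H^2(f,\tilde q)+1-|\tilde q|\le U(\theta).\tag{9}$$

Let $\bar\theta$ minimize $U$ on $\Theta$. Let $\theta^\star$ have $b=a^\star$ and $\rho$ equal to the indicator of $I$. Then $G_{\theta^\star}\ge\min(\alpha q_{a^\star}/q_a,1)$, so (8) gives
$$U(\bar\theta)\le U(\theta^\star)\le(1-\alpha)\mathcal E(a)+\alpha D.\tag{10}$$

**Step 2: an unbiased approximation.** Fix a row-stochastic matrix $(\Lambda_{jr})_{j\le M,\,r\in I}$ whose entries are positive multiples of $1/Z$, such that $f_j'=\sum_r\Lambda_{jr}f_r$ satisfies
$$\|f_j'-f_j\|_1\le2k/Z\le1/m.$$
To construct it, replace each mixture coefficient $\beta$ of $f_j$ by $(1+\lfloor(Z-k)\beta\rfloor)/Z$, and add the missing mass to any entry. This ensures $f_j'\ge(1-k/Z)f_j$.

Fix a number $s\ge4$, used only in the analysis. For a grid point $\theta=(b,\rho)$, put
$$c_r=\sum_jb_j\Lambda_{jr}>0,\qquad F=\sum_rc_rf_r=\sum_jb_jf_j',$$
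$$\lambda_j=\sum_r\frac{\Lambda_{jr}}{c_r},\qquad\nu_j=s(\rho_j+b_j\lambda_j).$$
Then $f_j'\le\lambda_jF$ and $\sum_jb_j\lambda_j=|I|$, so $\sum_j\nu_j\le2sk$. Define functions of $w$ by
$$x_j=\min\Big(\alpha b_j\frac{q_j}{q_a},\rho_j\Big),\qquad y_j=\alpha b_j\frac{f_j'}F,\qquad V=\sum_j(\sqrt{x_j}-\sqrt{y_j})^2,$$
with $y_j=0$ where $F=0$. We have $x_j+y_j\le\nu_j/s$ and $\sum_jx_j=G_\theta$. On the support of $f$, we have $F>0$ and $\sum_jy_j=\alpha$.

Let $N_j$ be independent Poisson variables with means $\nu_j$, and set
$$\tilde\phi=\prod_{j:\nu_j>0}\Big(1-\frac{2(x_j-y_j)}{\nu_j}\Big)^{N_j}\ge0.$$
Since $\mathbb E z^{N_j}=e^{\nu_j(z-1)}$, at each point of the support of $f$ we have
$$\mathbb E_N\tilde\phi=\phi_\theta,\qquad\mathbb E_N\tilde\phi^2=\phi_\theta^2\exp\Big(4\sum_{j:\nu_j>0}\frac{(x_j-y_j)^2}{\nu_j}\Big)\le\phi_\theta^2e^{8V/s}.$$
The last step uses $(x-y)^2\le2(x+y)(\sqrt x-\sqrt y)^2$. Also $V\le G_\theta+\alpha$, so $\phi_\theta^2\le e^{8\alpha-4V}\le2e^{-4V}$. As $s\ge4$ and $e^z-1\le ze^z$,
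$$\operatorname{Var}_N\tilde\phi\le\frac{16}sVe^{-2V}\le\frac{16}s\min(1,V).\tag{11}$$

**Step 3: the variance is small on average.** Write $U=U(\theta)$. Consider the following measures on pairs $(j,w)$:
$$X=q_ax_j,\qquad X_1=\alpha b_jq_j,\qquad X_2=\alpha b_jf_j',\qquad Y=q_ay_j.$$
Then $\sum_wq_aV=H^2(X,Y)$.

Since $X\le X_1$, inequality (9) gives $H^2(X,X_1)\le|X_1|-|X|=1-|\tilde q|\le U$. By (6), $H(q_j,f_j')\le\sqrt D+m^{-1/2}$ for all $j$. Hence
$$H(X,X_2)\le\sqrt U+\sqrt D+m^{-1/2}.$$

Where $F>0$, the measures $X_2$ and $Y$ have the same conditional law of $j$ given $w$, and elsewhere both vanish. The $w$-marginals of $X_2$ and $X$ are $\alpha F$ and $G_\theta q_a$. Therefore
$$H(X_2,Y)\le H(\alpha F,\alpha q_a)\le H(X_2,X)+H(G_\theta q_a,\alpha q_a).$$
For $G\ge0$,
$$|\sqrt G-\sqrt\alpha|=\frac{\sqrt{1+G-\alpha}+1}{\sqrt G+\sqrt\alpha}\,\big|\sqrt{1+G-\alpha}-1\big|\le\frac2{\sqrt\alpha}\big|\sqrt{1+G-\alpha}-1\big|.$$
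Using (6), (9) and the triangle inequality through $f$, we obtain
$$H(G_\theta q_a,\alpha q_a)\le\frac2{\sqrt\alpha}H(\tilde q,q_a)\le\frac2{\sqrt\alpha}\big(\sqrt U+\sqrt{\mathcal E(a)}\big).$$

Finally, $f\le2q_a+2(\sqrt f-\sqrt{q_a})^2$, so $\mathbb E_f\min(1,V)\le2H^2(X,Y)+2\mathcal E(a)$. Combining these bounds with (11) and $1/\alpha=12L$ gives
$$\mathbb E_f\operatorname{Var}_N\tilde\phi\le\frac{CL}s\Big(U(\theta)+\mathcal E(a)+D+\frac1m\Big).\tag{12}$$

**Step 4: one iteration.** A realization of $\tilde\phi$ is determined by the vector $c$ and a list of $N=\sum_jN_j$ triples $(j,b_j,\rho_j)$. There are at most $Z^{2k}$ possible vectors and at most $M(Z+1)^2$ possible triples. Give each description that can arise from a grid point the weight
$$\omega=Z^{-2k}\,2^{-N-1}\big(M(Z+1)^2\big)^{-N}.$$
This countable family does not depend on the fresh sample, and its weights sum to at most one. For every grid point, $\mathbb E_N N\le2sk$, so $\mathbb E_N\log(1/\omega)\le CskL$.

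For a fixed description, $\xi=\phi_{\bar\theta}-\tilde\phi$ is at most $e^{2\alpha}<2$. Apply Markov's inequality to $\exp(m\hat{\mathbb E}\xi/10)$, use $e^z\le1+z+z^2$ for $z\le1$, and take a union bound. With probability at least $1-e^{-L}$, all descriptions satisfy
$$\hat{\mathbb E}\xi\le\mathbb E_f\xi+\frac1{10}\mathbb E_f\xi^2+\frac{10\,(L+\log(1/\omega))}m.\tag{13}$$

Let $\Delta=U(\hat\theta)-U(\bar\theta)=\frac12\mathbb E_f(\phi_{\hat\theta}-\phi_{\bar\theta})\ge0$. Concavity of $G_\theta$ gives $\phi_{(\hat\theta+\bar\theta)/2}\le(\phi_{\hat\theta}\phi_{\bar\theta})^{1/2}$. By the optimality of $\bar\theta$, it follows that $\mathbb E_f(\phi_{\hat\theta}^{1/2}-\phi_{\bar\theta}^{1/2})^2\le2\Delta$. Both losses are at most $e^{2\alpha}\le5/4$, so
$$\mathbb E_f(\phi_{\hat\theta}-\phi_{\bar\theta})^2\le10\Delta.$$

Fix a sample for which (13) holds, and average (13) over the Poisson variables attached to $\hat\theta$. The left side becomes $\hat{\mathbb E}(\phi_{\bar\theta}-\phi_{\hat\theta})$, which is at least $-1/m$. Thus
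$$-\frac1m\le-2\Delta+\frac1{10}\big(10\Delta+\mathbb E_f\operatorname{Var}_N\tilde\phi\big)+\frac{CskL}m.$$
By (10), $U(\hat\theta)\le\Delta+\mathcal E(a)+D$. Inserting (12), we find a constant $C_2\ge1$ such that
$$\Delta\le C_2L\Big(\frac{\Delta+2\mathcal E(a)+2D}s+\frac{sk}m\Big).$$
Put $C_1=4C_2$. For $s\ge C_1L$, the term in $\Delta$ on the right can be absorbed on the left. With (9) and (10), the updated weights then satisfy
$$\mathcal E(a')\le(1-\alpha)\mathcal E(a)+\alpha D+C_1L\Big(\frac{\mathcal E(a)+D}s+\frac{sk}m\Big).\tag{14}$$

**Step 5: all iterations.** Take $s=48C_1L^2T$, so that $C_1L/s=\alpha/(4T)$. With probability at least $1-12L^2e^{-L}$, inequality (14) holds in every iteration. It reads
$$\mathcal E(a')-D\le\Big(1-\alpha+\frac\alpha{4T}\Big)\big(\mathcal E(a)-D\big)+\frac{\alpha D}{2T}+\frac{C_1Lsk}m.$$
The first factor on the right lies in $(0,1-\alpha/2]$. Initially $q_a\ge q_{a^\star}/M$, so $\mathcal E(a)-D\le\log M\le L$. After $12L^2=L/\alpha$ iterations,
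$$\mathcal E(a)-D\le Le^{-L/2}+\frac DT+\frac{2C_1Lsk}{\alpha m}\le\frac DT+C_0\frac{L^4Tk}m,$$
where we used $e^{-L/2}\le1/m$. □
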